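# A short convergence proof and a convexity threshold for distributed optimization with the out-in degree Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang, Wang and Wang state that their out-in degree algorithm converges for all positive gains. Their hypotheses are strongly convex costs with Lipschitz gradients, a zero-sum initialization, and a spectral condition on the out-in degree Laplacian $L$. This statement is false, already for three scalar agents, so it cannot be proved as printed. We prove a corrected version by a single energy identity. Let $\phi$ be the half-angle of the numerical range of $L$. Under the same hypotheses, the algorithm converges exponentially for all positive gains if the strong convexity modulus exceeds $\tan^2(\phi/2)$. Below this threshold, convergence fails for suitable gains and quadratic costs in dimension four. The original statement therefore holds in all dimensions exactly when $L$ is symmetric, and our proof covers every such graph. Above the threshold, the discrete-time algorithm also converges for sufficiently small step-sizes.

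**Key Words:** Multiagent systems; Distributed optimization; Directed graph; Numerical range; Lyapunov function

## 1 Introduction

In distributed optimization, a network of agents minimizes a sum of private cost functions by exchanging data with neighbors. Subgradient methods for this problem were developed in [2], and a continuous-time method with integral feedback in [3]. Reference [4] showed that the latter can fail on weight-balanced digraphs and repaired it by tuning a gain. Reference [5] introduced a proportional-integral algorithm with two gains. Its convergence was proved for all gains on undirected graphs, and under a gain restriction on weight-balanced digraphs. Reference [6] gave a passivity analysis, again with a gain restriction, and observed that arbitrary gains can fail when the convexity is weak. A related primal-dual flow was recently treated by dissipativity, under conditions on the gains or the graph [7].

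For general strongly connected digraphs, Wang, Wang, Wang and Wang [1] run the algorithm of [5] with a product $L=L_1L_2$ of two Laplacians. Their main result, [1, Theorem 1], asserts convergence for all positive gains. Its proof omits a term that vanishes identically only when $L$ is symmetric, and Example 1 below disproves the assertion. It is therefore natural to ask how much of the theorem is true, and how simply that part can be proved.

Under the assumptions of [1], this paper makes three contributions.

1. We prove exponential convergence for all positive gains when the convexity modulus exceeds a threshold $\varpi_c$ depending only on $L$. The threshold is zero for symmetric $L$. The proof needs no spectral coordinates and no inverse Laplacian.
2. We show that the threshold cannot be lowered on any graph, provided the state dimension is at least four.
3. We deduce discrete-time convergence above the threshold for sufficiently small step-sizes.

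Several ingredients are borrowed. The closest precedent for our Lyapunov function is the storage function in [6, Lemma 2], which also combines a squared velocity-like variable with a Bregman term. Passing between first-order and second-order forms is familiar from Hessian-driven damping [8]. Our choice of multiplier was guided by Zames and Falb [9]. The angle $\phi$ is the largest matrix phase of [10], which is applied to synchronization in [11]. For quadratic costs, [12] notes that the agents are passivity-short when the curvature is below 1. We have not found the threshold $\varpi_c$ or its converse in earlier work.

Section 2 states the problem. Sections 3 and 4 treat continuous and discrete time. Section 5 gives the counterexamples, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, $\mathrm j=\sqrt{-1}$, and $\xi^H$ is the conjugate transpose. An $n\times n$ matrix acts on stacked vectors in $(\mathbb R^m)^n$ through its Kronecker product with $I_m$.

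## 2 Problem Formulation

Consider $n\ge2$ agents on a digraph with nonnegative adjacency matrix $A=[a_{il}]$. Let $D_1$ and $D_2$ be the diagonal matrices of column sums and row sums of $A$, and put

$$L_1=D_1-A,\qquad L_2=D_2-A,\qquad L=L_1L_2 .$$

Then $\mathbf 1^TL=0$ and $L\mathbf 1=0$. Write $S=(L+L^T)/2$ and $K=(L-L^T)/2$.

Agent $i$ holds a differentiable cost $f_i:\mathbb R^m\to\mathbb R$. The goal is to find the minimizer $x^*$ of $f=\sum_i f_i$. The following four assumptions are those of [1], with $\varpi$ the smallest convexity modulus and $\theta$ the largest Lipschitz constant.

**Assumption 1** *Each $f_i$ is $\varpi$-strongly convex, with $\varpi>0$: $(z-x)^T(\nabla f_i(z)-\nabla f_i(x))\ge\varpi\|z-x\|^2$ for all $x,z$.*

**Assumption 2** *Each $\nabla f_i$ is $\theta$-Lipschitz.*

**Assumption 3** *The digraph is strongly connected.*

**Assumption 4** *Zero is a simple eigenvalue of $L$, and all other eigenvalues have positive real parts.*

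In particular, $\ker L$ is spanned by $\mathbf 1$, and $L$ maps $\mathbf 1^\perp$ bijectively onto itself.

**Definition 1** *With arguments taken in $(-\pi,\pi]$, set*

$$\phi=\sup\{|\arg \xi^HL\xi| : \xi\in\mathbb C^n,\ \xi^HL\xi\ne0\},\qquad \varpi_c=\tan^2(\phi/2),$$

*where $\varpi_c=\infty$ if $\phi=\pi$.*

Positive scaling of $L$ does not change $\varpi_c$. Under Assumption 4, a symmetric $L$ is positive semidefinite. Hence $\varpi_c=0$ if and only if $L$ is symmetric.

**Lemma 1** *If $\varpi_c<\infty$, then $S\succeq0$ and $\varpi_c\le1$. Moreover, if $\mu>0$ and $\varpi_c\le\mu\le1$, then all real $v,X$ satisfy*

$$v^TSv+\mu X^TSX+(1-\mu)v^TKX\ge0. \tag{1}$$

**Proof** Since $\phi<\pi$, no real $\xi$ makes $\xi^TL\xi$ negative. Thus $S\succeq0$, and so $\phi\le\pi/2$.

Put $\kappa=\sqrt\mu$. Each value $z=\xi^HL\xi$ lies in the sector $|\arg z|\le2\arctan\kappa$, so $(1-\kappa^2)|\operatorname{Im}z|\le2\kappa\operatorname{Re}z$. For $\xi=v+\mathrm j\kappa X$ we have

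$$\operatorname{Re}z=v^TSv+\mu X^TSX,\qquad \operatorname{Im}z=2\kappa\, v^TKX,$$

which gives (1). For stacked vectors, add over the $m$ coordinates. ■

## 3 Distributed optimization with continuous-time dynamics

Stack the states $x_i$ into $X$ and the auxiliary variables $w_i$ into $W$, and let $F(X)=\sum_i f_i(x_i)$. The closed loop of [1, Eq. (7)], with gains $\alpha,\beta>0$, is

$$\dot X=-\beta LX-\alpha\nabla F(X)-W,\qquad \dot W=\alpha\beta LX,\qquad \sum_i w_i(0)=0. \tag{2}$$

The vector field is globally Lipschitz, so solutions exist for all time. Since $\mathbf 1^TL=0$, the sum $\sum_iw_i$ remains zero.

**Theorem 1** *Let Assumptions 1–4 hold, and let $\varpi>\varpi_c$, which is automatic if $L$ is symmetric. Then, for all $\alpha,\beta>0$, every solution of (2) satisfies $x_i(t)\to x^*$ for each $i$.*

**Proof** Replacing $t,W,L$ by $\alpha t,\ W/\alpha,\ (\beta/\alpha)L$, we may assume $\alpha=\beta=1$. By translation, we may assume $x^*=0$. Choose $\mu\in(0,1]$ with $\varpi_c\le\mu<\varpi$, and put

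$$G(X)=F(X)-\tfrac\mu2\|X\|^2,\qquad g=\nabla G(X),\qquad v=\dot X.$$

Along a solution, $g$ is locally Lipschitz in $t$, so the derivatives below exist almost everywhere. Since $G$ is $(\varpi-\mu)$-strongly convex, difference quotients give $v^T\dot g\ge(\varpi-\mu)\|v\|^2$. For the same reason,

$$D:=G(0)-G(X)+X^Tg\ \ge\ \tfrac{\varpi-\mu}{2}\|X\|^2 .$$

Note that $\dot D=X^T\dot g$.

The first equation of (2) reads $v+\mu X=-g-LX-W$. Differentiating it eliminates $W$:

$$\tfrac{d}{dt}(v+\mu X)=-\dot g-L(v+X).$$

Multiply by $(v+\mu X)^T$ and collect the total derivatives in

$$V=\tfrac12\|v+\mu X\|^2+\mu D+\tfrac{1+\mu}{2}X^TSX. \tag{3}$$

By Lemma 1, the result is

$$\dot V=-v^T\dot g-\big[v^TSv+\mu X^TSX+(1-\mu)v^TKX\big]\le-(\varpi-\mu)\|v\|^2. \tag{4}$$

All three terms of $V$ are nonnegative, so $X$ and $v$ are bounded, and hence so is $W$. By LaSalle's invariance principle, the solution approaches an invariant set on which $v=0$. Along a solution in that set, $X$ is constant, so $W$ is constant and $LX=\dot W=0$. Thus all $x_i$ equal one vector $x$. Summing the first equation of (2) over the agents gives $\nabla f(x)=0$, so $x=x^*$. ■

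**Remark 1** In the notation of [1], the derivative of its Lyapunov function (17) contains the term $\hat\tau_{2:n}^TP^{-1}R^TKR\,\hat\eta_{2:n}$, which is missing from its equation (18). When $K=0$, that argument is valid and uses the function of [5, Theorem 8]. In this case Lemma 1 is trivial, and (4) even holds with $\mu=0$. The function $V$ then becomes $\frac12(\|\dot X\|^2+X^TLX)$, the energy of a damped oscillator.

The same function gives exponential convergence.

**Theorem 2** *Let Assumptions 1–4 hold, let $\varpi>\varpi_c$, and let $\alpha,\beta>0$. Put $X^*=\mathbf 1\otimes x^*$, $W^*=-\alpha\nabla F(X^*)$ and $\zeta=(X-X^*,W-W^*)$. There are $C,\psi>0$ such that every solution of (2) satisfies $\|\zeta(t)\|\le Ce^{-\psi t}\|\zeta(0)\|$.*

**Proof** Keep the normalization above, and put $h=\nabla F(X)-\nabla F(0)$. We have $v=-LX-h-(W-W^*)$ and $D\le\frac\theta2\|X\|^2$. Hence $V$, $\|X\|^2+\|v\|^2$ and $\|\zeta\|^2$ are comparable up to constant factors.

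Let $\bar X$ be the orthogonal projection of $X$ onto the consensus vectors. Assumption 4 gives $\|X-\bar X\|\le c_1\|LX\|$ for some constant $c_1$. The blocks of $v+h$ sum to zero, so $\bar X^Th=-\bar X^Tv$. Therefore

$$\varpi\|X\|^2\le X^Th=(X-\bar X)^Th-\bar X^Tv\le\big(\theta c_1\|LX\|+\|v\|\big)\|X\|. \tag{5}$$

Next, $\dot v=-Lv-\dot h-LX$ and $\|\dot h\|\le\theta\|v\|$. With $c_2=\|L\|+\frac12(\theta+\|L\|)^2$, it follows that

$$\tfrac{d}{dt}(v^TLX)\le c_2\|v\|^2-\tfrac12\|LX\|^2.$$

For small $\delta>0$, the function $U=V+\delta v^TLX$ is comparable to $V$. By (4), it satisfies $\dot U\le-\frac\delta2(\|v\|^2+\|LX\|^2)$. By (5), $\dot U\le-2\psi U$ for some $\psi>0$. ■

**Remark 2** The discussion in [1] also takes $S$ to be positive semidefinite with a simple zero eigenvalue. In that case $\phi<\pi/2$, so $\varpi\ge1$ suffices. This can be arranged by multiplying all costs by a common constant, which does not move $x^*$.

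We next show that the added hypothesis is forced by the algorithm.

**Theorem 3** *Let Assumptions 3–4 hold, let $0<\varpi<\varpi_c$, and let $m\ge4$. Then there are $\varpi$-strongly convex quadratic costs and gains $\alpha,\beta>0$ for which (2) has a nonconstant periodic solution.*

**Proof** It suffices to treat $\mathbb R^4\cong\mathbb C^2$, since further coordinates can be given the cost $\frac\varpi2\|\cdot\|^2$ and kept at zero.

Choose $\xi$ with $2\arctan\sqrt\varpi<\arg\xi^HL\xi<\pi$. This is possible by Definition 1. Indeed, $K\neq0$, so a small perturbation of $\xi$ makes $\xi^HL\xi$ nonreal, and conjugating $\xi$ reverses the sign of the argument.

For a real parameter $\tau$, consider the equations

$$(1+\bar u_i)(Lu)_i+\tau\bar\xi_i(L\xi)_i=\lambda\big(|1+u_i|^2+\tau|\xi_i|^2\big),\qquad i=1,\dots,n, \tag{6}$$

in the unknowns $\lambda\in\mathbb C$ and $u\in\mathbb C^n$ with $\mathbf 1^Tu=0$. They hold at $(u,\lambda,\tau)=0$. Their linearization there in $(u,\lambda)$ is the bijection $(u,\lambda)\mapsto Lu-\lambda\mathbf 1$. The real implicit function theorem thus gives solutions $u,\lambda=O(\tau)$. Summing (6) over $i$ yields

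$$n\lambda=\tau\,\xi^HL\xi+O(\tau^2).$$

Fix $\tau>0$ so small that all $1+u_i\ne0$ and $2\arctan\sqrt\varpi<\arg\lambda<\pi$. Define

$$p_i=(1+u_i,\ \sqrt\tau\,\xi_i)^T\in\mathbb C^2,\qquad q_i=\sum_l L_{il}p_l .$$

Then (6) says that $p_i^Hq_i=\lambda\|p_i\|^2$.

Set $\kappa=\tan(\frac12\arg\lambda)$, $\alpha=1$, $\beta=\kappa^2/|\lambda|$ and $s=-\mathrm j\kappa$. Since $\beta\lambda=\kappa^2\frac{1+\mathrm j\kappa}{1-\mathrm j\kappa}$, we have $s+\beta\lambda(1+1/s)=-\kappa^2$. Hence the vectors

$$r_i=-(s+\varpi)p_i-\beta(1+1/s)q_i$$

satisfy $p_i^Hr_i=(\kappa^2-\varpi)\|p_i\|^2>0$. As in the symmetric rank-one secant formula, put

$$H_i=\varpi I_2+\frac{r_ir_i^H}{p_i^Hr_i},\qquad f_i(x)=\tfrac12x^HH_ix .$$

These costs are $\varpi$-strongly convex, their real gradients are $H_ix$, and

$$H_ip_i=-sp_i-\beta(1+1/s)q_i.$$

Consequently $x_i(t)=e^{st}p_i$ and $w_i(t)=\beta e^{st}q_i/s$ solve (2). The zero-sum condition holds because $\sum_iq_i=0$. ■

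**Corollary 1** *Fix a graph satisfying Assumptions 3–4. The solutions of (2) converge to the optimizer for all dimensions, all positive gains and all costs satisfying Assumptions 1–2 if and only if $L$ is symmetric.*

**Proof** If $L$ is symmetric, then $\varpi_c=0$ and Theorem 1 applies. Otherwise $\varpi_c>0$ and Theorem 3 applies. ■

**Remark 3** The proofs use only $L\mathbf 1=0$, $\mathbf 1^TL=0$ and Assumption 4. Theorems 1–3 therefore also apply to the algorithm of [5], with $L$ the ordinary Laplacian of a strongly connected weight-balanced digraph.

## 4 Distributed optimization with discrete-time dynamics

The discrete algorithm of [1, Eq. (33)], with step-size $\epsilon>0$ and $\sum_iw_i(0)=0$, is

$$\begin{aligned}X(k+1)&=X(k)-\epsilon\big(LX(k)+\nabla F(X(k))+W(k)\big),\\ W(k+1)&=W(k)+\epsilon LX(k+1).\end{aligned} \tag{7}$$

**Theorem 4** *Let Assumptions 1–4 hold, and let $\varpi>\varpi_c$. There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every solution of (7) satisfies $x_i(k)\to x^*$ geometrically for each $i$.*

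**Proof** We use the standard comparison of a one-step method with its flow. Write (2), with $\alpha=\beta=1$, as $\dot\zeta=\Psi(\zeta)$ on the subspace $\sum_iw_i=0$. Here $\Psi(0)=0$, and $\Psi$ has a global Lipschitz constant $\ell$. For $\epsilon\le1$, both the time-$\epsilon$ flow and one step of (7) have the form

$$\zeta\mapsto\zeta+\epsilon\Psi(\zeta)+O(\epsilon^2\|\zeta\|).$$

By Theorem 2, there is $T>0$ such that $\|\zeta(t)\|\le\frac14\|\zeta(0)\|$ for all $t\ge T$. Put $N=\lceil T/\epsilon\rceil$, and start the iterates $\zeta_k$ and the flow at the same point $\zeta_0$. For $k\le N$, both are $O(\|\zeta_0\|)$. Hence $d_k=\|\zeta_k-\zeta(k\epsilon)\|$ satisfies

$$d_{k+1}\le(1+\ell\epsilon)d_k+O(\epsilon^2\|\zeta_0\|),$$

with constants independent of $\epsilon$ and $\zeta_0$. Thus $d_N=O(\epsilon\|\zeta_0\|)$, and $\|\zeta_N\|\le\frac12\|\zeta_0\|$ for small $\epsilon$. Repeating this over successive blocks of $N$ steps proves the claim. ■

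## 5 Examples

Both examples have scalar states and can be checked by hand.

**Example 1** Take the directed three-cycle with $a_{12}=a_{23}=a_{31}=1$. Then $L=(I-A)^2$ has eigenvalues $0$ and $3e^{\pm\mathrm j\pi/3}$, and $S$ has eigenvalues $0,\frac32,\frac32$. Let

$$f_i(x)=x^2/6,\qquad \alpha=3,\qquad \beta=1/3.$$

Assumptions 1–4 hold, as does the condition on $S$ in Remark 2. With $\gamma_i=\sqrt3\,t+2\pi i/3$, put

$$x_i(t)=\cos\gamma_i,\qquad w_i(t)=\sqrt3\sin(\gamma_i-\pi/3).$$

Then $\sum_iw_i=0$ and $(LX)_i=3\cos(\gamma_i-\pi/3)=\dot w_i$. Moreover,

$$-\tfrac13(LX)_i-x_i-w_i=-2\cos(\gamma_i-2\pi/3)-\cos\gamma_i=-\sqrt3\sin\gamma_i=\dot x_i .$$

So (2) holds, but the states do not converge. This disproves [1, Theorem 1]. It also disproves [1, Theorem 2], whose conditions (23) hold here with auxiliary parameter 1: $b_2=31/36$, $b_3=7/36$ and $\beta\lambda_n=1/2$.

Since $L$ is normal, $\phi=\pi/3$ and $\varpi_c=1/3=\varpi$. Thus the strict inequality in Theorem 1 cannot be relaxed in general.

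**Example 2** Give the same cycle edge weights $1/3$, and let $f_i(x)=x^2/12$. Now $\lambda=e^{\mathrm j\pi/3}/3$ is an eigenvalue of $L$. Along its eigenvector, (7) has a zero-sum mode proportional to $(1+\epsilon s)^k$ whenever

$$s^2+(\lambda+\tfrac16)s+\lambda(1+\epsilon s)=0.$$

At $\epsilon=0$, one root is

$$s=\tfrac1{12}\Big(-2-\mathrm j\sqrt3+\sqrt{-23-20\sqrt3\,\mathrm j}\Big).$$

The principal square root has real part $\big((\sqrt{1729}-23)/2\big)^{1/2}>3$, so $\operatorname{Re}s>0$. By continuity, a root with $|1+\epsilon s|>1$ exists for all sufficiently small $\epsilon>0$. The real part of this mode is an unbounded solution of (7). Hence [1, Theorem 3] also fails without an additional hypothesis.

## 6 Conclusion

The convergence theorem of [1] is false as printed. Under its assumptions, the identity (4) proves its conclusion for all positive gains whenever $\varpi>\tan^2(\phi/2)$. This includes every graph on which the original statement is true in all dimensions. The threshold is optimal on each graph in dimension at least four. We have not settled the equality case on general graphs or the exact threshold in dimensions below four. We also give no explicit convergence rate or step-size bound.
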